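# Lower Bounds and Complexity Analysis of the Windowed Maximum Distance Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

On a full grid, the maximum distance transform reduces to one-dimensional passes and takes linear time. We show how far this approach extends when displacements are confined to a convex window of radius $r$, in fixed dimension $d$, on a grid of side at least $r$. We consider schemes with data-independent wiring, built from one-dimensional minimum and maximum transforms and from arbitrary monotone operations that commute with adding a constant. For a disc, the optimal cost of such a scheme is $\Theta(r^{2/3})$ per pixel. For every planar window it equals the number of vertices, up to a factor $r^{o(1)}$. In dimension $d\ge2$ the worst window costs $r^{d(d-1)/(d+1)+o(1)}$. Exact balls cost $r^{2+o(1)}$ for $d=4$ and $r^{3+o(1)}$ for every $d\ge5$. The lower bounds need no complexity assumption, and the upper bounds use only maxima and additions of constants.

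## 1 Introduction

Sahasrabudhe and Chandra [1] compute the maximum distance transform
$$D(x)=\max_p\ I(p)+\alpha(p-x)^2+\beta(p-x),\qquad \alpha>0,$$
from the upper envelope of a family of parabolas. They treat higher dimensions one coordinate at a time. They propose that their algorithm and the minimum transform of Felzenszwalb and Huttenlocher [2] together remove restrictions on the quadratic terms of part-based models. Their quadratic worst case can be avoided by known methods [3, 4], so the problem on a full grid takes linear time.

A reward for distance has a side effect. Suppose that $I$ takes values in $[0,H]$ on $\{0,\dots,n-1\}^d$ and that the reward is $|p-x|^2$. Write $p$ as the mean of a random corner $q$ of the grid. Then
$$\mathbb E|q-x|^2=|p-x|^2+\sum_i p_i(n-1-p_i).$$
Once $n>H+2$, only corners can attain the maximum. A model that keeps a part near its anchor must therefore limit the displacement.

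**Definition 1 (Window).** A *window of radius $r$* is a set $W\subset\mathbb Z^d$ such that $W=\operatorname{conv}(W)\cap\mathbb Z^d$, the hull has nonempty interior, and $|z|\le r$ for all $z\in W$. We write $B_r$ for the window of all lattice points with $|z|\le r$.

Fix $d\ge2$. Let $X=\{0,\dots,n-1\}^d$ with $n\ge r$, and let $N=n^d$. For $I:\mathbb Z^d\to\mathbb R$, the *windowed transform* is
$$D(x)=\max_{p\in x+W}\ I(p)+|p-x|^2,\qquad x\in X. \tag{1}$$
We call $p$ a *site* and $x$ a *pixel*. Implied constants depend only on $d$, and we assume that $r$ is large.

A box window costs $O(1)$ per pixel by one-dimensional passes. Cutting a general window into rows costs $O(r^{d-1})$. These two methods adapt standard ones for flat dilation [5, 6], and we know of no better earlier bound for (1). The decompositions of quadratic kernels in [7] concern concave kernels, which have the opposite sign.

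We ask whether a cleverer arrangement of passes restores linear cost. For the schemes of Section 2, which allow passes of both signs on arbitrary intermediate values, the answer is as follows.

| Window | Optimal cost per pixel | Theorem |
|---|---|---|
| planar, with $v$ vertices | between $v/4$ and $v\,r^{o(1)}$ | 8 |
| disc | $\Theta(r^{2/3})$ | 8 |
| worst window in dimension $d$ | $r^{d(d-1)/(d+1)+o(1)}$ | 9 |
| ball, $d=4$ | $r^{2+o(1)}$ | 11 |
| ball, $d\ge5$ | $r^{3+o(1)}$ | 11 |

In particular, a disc of radius $n$ costs $\Theta(N^{4/3})$ in total. These bounds concern schemes, and we claim no lower bound for unrestricted algorithms. For the exact ball in dimension three we only place the exponent between $1$ and $3/2$.

Our counting argument descends from the bounds of Nechiporuk, Mehlhorn and Pippenger for Boolean sums without large all-ones submatrices [8, 9, 10]. We trace paths through a scheme as Karchmer and Wigderson do [11]. The Boolean bounds do not apply directly, since the support of (1) contains large all-ones submatrices and a single pass handles quadratically many entries. An exchange inequality overcomes both obstacles. The random sparsification in Theorem 9 follows Grinchuk and Sergeev [12], and our coverings use regions of Macbeath's type [13]. Erickson [14] obtained the exponent $4/3$ for a different problem, incidence detection by partitioning algorithms.

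Section 2 defines schemes and Section 3 develops the lower bound. Section 4 gives the algorithm and determines the costs. Section 5 discusses applications.

## 2 Schemes of Minimum and Maximum Distance Transforms

**Definition 2 (Scheme).** A *scheme* is a finite sequence of steps that may depend on $W$ and $n$, but not on $I$. Each step takes a list $y_1,\dots,y_k$ of inputs $I(p)$ or earlier results, and is of one of two kinds.

1. A *gate* returns $\varphi(y_1,\dots,y_k)$, where $\varphi:\mathbb R^k\to\mathbb R$ is nondecreasing and $\varphi(y_1+t,\dots,y_k+t)=\varphi(y)+t$. Its cost is $k$.
2. A *pass* returns the $l$ values $y'_j=\max_i(y_i+M_{ij})$, or the $l$ values $y'_j=\min_i(y_i-M_{ij})$. Here $M$ is a $k\times l$ matrix over $\mathbb R\cup\{-\infty\}$ with a finite entry in each column, and
$$M_{ij}+M_{i'j'}\ge M_{ij'}+M_{i'j}\quad\text{whenever } i\le i',\ j\le j',\ M_{ij}>-\infty. \tag{2}$$
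Its cost is $k+l$.

We write $\operatorname{cost}(W)$ for the least total cost of a scheme computing (1), divided by $N$. All our bounds are uniform in $n\ge r$.

Gates include maxima and minima of shifted values, medians, weighted averages and log-sum-exp. Passes include the product with any Monge matrix.

In particular, a one-dimensional transform of either sign is a single pass. Order the sites and the pixels so that $\alpha(p'-p)(x'-x)\le0$ whenever $p$ precedes $p'$ and $x$ precedes $x'$. Then (2) holds. It also holds for a one-sided window, if we list the sites so that the finite entries of each column come last.

For a two-sided window, cut the line into blocks of the window's length, as in [5]. Each window is then a suffix of one block together with a prefix of the next, so the cost is again linear.

The branching inside the algorithms of [1, 2] is thus allowed, and is charged only linear cost. What Definition 2 excludes is a data-dependent choice of steps, and operations such as subtracting one computed value from another.

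## 3 Lower Bound

### 3.1 Exchange of two pairs

Fix a scheme for (1). Put $L=r^2+1$ and
$$\Phi(p,x)=\begin{cases}|p-x|^2,&p-x\in W,\\ -L,&\text{otherwise.}\end{cases}$$
We test the scheme on two families of inputs. The input $E_p$ equals $0$ at $p$ and $-2L$ elsewhere. The input $F_x$ is given by $F_x(q)=-\Phi(q,x)$.

We have $E_p-\Phi(p,x)\le F_x$ pointwise, with equality only at $p$. Every value $y$ of the scheme is a nondecreasing function of the input and commutes with adding a constant. Hence
$$y(E_p)-y(F_x)\le\Phi(p,x)\qquad\text{for all }p,x. \tag{3}$$

**Definition 3 (Pairs).** A *pair* is $(p,x)$ with $x\in X$ and $p-x\in W$. A value $y$ *carries* the pair if equality holds in (3). Two pairs $(p,x)$ and $(p',x')$ are *exchangeable* if
$$\Phi(p,x')+\Phi(p',x)\ge\Phi(p,x)+\Phi(p',x').$$

The right side is nonnegative and $r^2-L<0$. So exchangeability forces both *cross displacements* $p-x'$ and $p'-x$ to lie in $W$.

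**Lemma 1.** *The input $I(q)$ carries only pairs with site $q$. The output $D(x_0)$ carries exactly the pairs with pixel $x_0$. Any two pairs carried by one value are exchangeable.*

*Proof.* The first claim holds because $E_p-\Phi(p,x)<F_x$ away from $p$.

For a pair $(p,x_0)$, the output $D(x_0)$ is at least $\Phi(p,x_0)$ on $E_p$ and equals $0$ on $F_{x_0}$. If $x\ne x_0$, then $x_0+W\not\subset x+W$, so $D(x_0)$ is at least $L$ on $F_x$. It is at most $r^2$ on $E_p$, so it carries no pair with pixel $x$.

For the last claim, add (3) for $(p,x')$ and for $(p',x)$. ∎

**Lemma 2.** *If a result of a step carries a pair, then so does an argument of that step. In a pass, a pair carried by $y'_j$ can be assigned a finite entry $(i,j)$ such that $y_i$ carries it. The assignment has the following property: if $M_{ij}$ is finite, $i\le i'$ and $j\le j'$, then pairs assigned to $(i,j')$ and $(i',j)$ are exchangeable.*

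*Proof.* Suppose that no argument of a gate carries the pair. Then all arguments satisfy (3) with a common slack $\eta>0$, and so does the result.

For a maximum pass and a minimum pass respectively, put
$$w_{ij}(p,x)=y_i(E_p)+M_{ij}-y'_j(F_x),\qquad w_{ij}(p,x)=y'_j(E_p)+M_{ij}-y_i(F_x).$$
In both cases the definition of the pass and (3) give
$$w_{ij}(p,x)\le y_i(E_p)-y_i(F_x)\le\Phi(p,x).$$
Let $y'_j$ carry $(p,x)$. Choose $i$ attaining the maximum on $E_p$, respectively the minimum on $F_x$. Then $w_{ij}(p,x)=\Phi(p,x)$, so $y_i$ carries the pair.

Now let $(p,x)$ be assigned to $(i,j')$ and $(p',x')$ to $(i',j)$. For a maximum pass, (2) gives
$$\Phi(p,x)+\Phi(p',x')=w_{ij'}(p,x)+w_{i'j}(p',x')\le w_{ij}(p,x')+w_{i'j'}(p',x).$$
For a minimum pass the same holds with $w_{i'j'}(p,x')+w_{ij}(p',x)$ on the right. Either expression is at most $\Phi(p,x')+\Phi(p',x)$. ∎

### 3.2 Thin sets

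**Definition 4 (Thin set).** Let $S\subset W$ and $s,t\ge1$. An *$S$-pair* is a pair with $p-x\in S$. The set $S$ is *$(s,t)$-thin* if there do not exist a family of $s+1$ $S$-pairs with distinct sites and a family of $t+1$ $S$-pairs with distinct pixels such that every member of the first is exchangeable with every member of the second. The two families may overlap.

**Lemma 3.** *If $S$ is $(s,t)$-thin, then $\operatorname{cost}(W)\ge|S|/(st)$.*

*Proof.* Call a value *narrow* if the $S$-pairs it carries have at most $s$ sites. By Lemma 1, inputs are narrow. By Lemma 1 and thinness, the $S$-pairs carried by a value that is not narrow have at most $t$ pixels. The same is true of an output.

Use Lemma 2 to trace each of the $N|S|$ $S$-pairs from its output back to an input. Since $|W|\ge2$, the path has at least one step. Charge the pair to the step that leaves the last narrow value before the output. The $S$-pairs carried by the argument on this path have at most $s$ sites, and those carried by the result have at most $t$ pixels.

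A gate therefore receives at most $st$ charges per argument.

In a pass, place each charged pair at its assigned entry. Order the pairs in each row by column and mark the last $st$. Order the pairs in each column by row and mark the last $st$. Suppose that an unmarked pair lies at $(i,j)$.

- Row $i$ has $st+1$ pairs in columns $j'\ge j$. They have at most $s$ sites, and hence at least $t+1$ pixels.
- Column $j$ has $st+1$ pairs in rows $i'\ge i$. They have at most $t$ pixels, and hence at least $s+1$ sites.

By Lemma 2, every pair of the first family is exchangeable with every pair of the second. This contradicts thinness. So all pairs are marked, and the pass receives at most $st(k+l)$ charges.

Summing over the steps, $N|S|$ is at most $st$ times the total cost. ∎

**Lemma 4.** *If $d=2$ and $\operatorname{conv}W$ has $v$ vertices, then $W$ has a $(1,1)$-thin subset of size at least $v/4$.*

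*Proof.* For each vertex $z$, choose a unit vector $\nu_z$ with $\langle\nu_z,y-z\rangle<0$ for all $y\in W\setminus\{z\}$. Let $S$ be a set of at least $v/4$ vertices whose vectors lie in one closed quadrant.

We claim that exchangeable $S$-pairs $(p,x)$ and $(p',x')$ share a site or a pixel. Put
$$z=p-x,\qquad z'=p'-x',\qquad u=p'-p,\qquad w=x-x'.$$
The cross displacements are $z+u=z'-w$ and $z+w=z'-u$. Both lie in $W$, and exchangeability says that
$$0\le|z+u|^2+|z+w|^2-|z|^2-|z+u+w|^2=-2\langle u,w\rangle.$$
If $u$ and $w$ are both nonzero, they both lie in the set $\{y:\langle\nu_z,y\rangle<0<\langle\nu_{z'},y\rangle\}$. This set is empty or an open sector of angle at most $\pi/2$. Then $\langle u,w\rangle>0$, a contradiction. The claim follows.

Suppose now that $e_1,e_2$ have distinct sites, that $f_1,f_2$ have distinct pixels, and that each $e$ is exchangeable with each $f$. Each $f$ shares its site with at most one $e$, and each $e$ shares its pixel with at most one $f$. By the claim, after relabelling,
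$$f_1=(p_1,x_1),\quad f_2=(p_2,x_2),\quad e_1=(p_1,x_2),\quad e_2=(p_2,x_1).$$
Of $\{e_1,e_2\}$ and $\{f_1,f_2\}$, one with the smaller total $\Phi$ is exchangeable. Its members share neither a site nor a pixel, which contradicts the claim. ∎

## 4 Algorithm

All schemes in this section use only gates of the form $\max_i(y_i+c_i)$.

### 4.1 Transforms on a convex block

Let $K$ be a compact convex set with $K=-K$, possibly of lower dimension. Write $[K]=K\cap\mathbb Z^d$. A set is *$K$-separated* if no difference of two distinct members lies in $K$.

Let $\lambda\ge1$. By comparing volumes in the span of $K$, a $K$-separated subset of $\lambda K$ has at most $(2\lambda+1)^d$ points. A maximal $K$-separated subset $A$ of a finite set $Y\subset\mathbb Z^d$ satisfies $Y\subset A+[K]$, and the sets $a+[K/2]$ are disjoint. It follows that
$$|[\lambda K]|\le(2\lambda+1)^d\,|[K]|,\qquad |A|\le 5^d\,\frac{|Y+[K/2]|}{|[K]|}. \tag{4}$$

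**Lemma 5.** *Let $V=|[K]|$. Given $J:[K]\to\mathbb R$, the values $\max_{p\in[K]}J(p)+|p-x|^2$ for all $x\in[K]$ can be computed at cost $V\,2^{O(\sqrt{\log 2V})}$.*

*Proof.* Let $T(K)$ be the least cost. Put $m=5^d\,2^{\lceil\sqrt{\log_2V}\rceil}$, and keep $m$ fixed throughout the recursion. A block with at most $m$ points is handled directly, at cost at most $m$ per point.

For a larger block, let $K'=K\cap\{|z|\le\rho\}$ and $V'=|[K']|$. By (4), halving $\rho$ divides $V'$ by at most $5^d$. So we can choose $\rho$ with
$$V/(5^dm)<V'\le V/m.$$
Let $A$ be a maximal $K'$-separated subset of $[2K]$. By (4), $|A|=O(V/V')=O(m)$.

If $a,a'\in A$ and $|a-a'|<6\rho$, then $a-a'\in6K'$. Hence $A$ splits into at most $13^d$ classes, within each of which distinct points are at distance at least $6\rho$. For every $c\in A$ and every class $A'$, do the following.

1. For $p_0\in[2K']$, compute $J'(p_0)=\max_{a\in A'}\ J(a+c+p_0)+2\langle c,a+p_0\rangle$.
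2. Recursively compute the transform $D'$ of $J'$ on $[2K']$.
3. For $a'\in A'$ and $x_0\in[K']$, offer the value $D'(x_0)+|c|^2-2\langle c,a'+x_0\rangle$ to the pixel $a'+x_0$.

Each pixel returns its largest offer. Sites outside $[K]$ are given the value $-\infty$ and removed from the scheme, and pixels outside $[K]$ are ignored.

Consider a route from $p=a+c+p_0$ to $x=a'+x_0$. With $u=a-a'$ and $e=p_0-x_0$, it adds
$$|c|^2+2\langle c,u+e\rangle+|e|^2=|p-x|^2-\bigl(|u|^2+2\langle u,e\rangle\bigr).$$
We have $|e|\le3\rho$, and either $u=0$ or $|u|\ge6\rho$. So no route adds more than $|p-x|^2$, and a route with $a=a'$ adds exactly this amount.

Every $p,x\in[K]$ have such a route. Write $x=a+x_0$ and $p-x=c+e$ with $a,c\in A$ and $x_0,e\in[K']$, and take $p_0=x_0+e$. This proves correctness.

Steps 1 and 3 and the final maxima cost $O(|A|^2V')=O(mV)$ in total. There are $O(V/V')$ recursive calls. Therefore
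$$\frac{T(K)}{V}\le O(m)+O(1)\,\frac{T(2K')}{|[2K']|},\qquad |[2K']|\le\frac{5^dV}{m}.$$
The recursion has depth $O(\sqrt{\log 2V})$, and the bound follows. ∎

### 4.2 Algorithm

Call $(c,K)$ a *piece* of $W$ if $c\in\mathbb Z^d$ and $c+[3K]\subset W$. The piece *covers* the set $c+[K]$.

**Algorithm 1.** The input is $I$, together with a list of pieces that cover $W$.

1. For each piece $(c,K)$, fix a maximal $K$-separated subset $A$ of $X$.
2. For each $a\in A$, apply Lemma 5 on $[2K]$ to $J(p_0)=I(a+c+p_0)+2\langle c,p_0\rangle$. Call the result $D'$.
3. For each $x_0\in[K]$, offer $D'(x_0)+|c|^2-2\langle c,x_0\rangle$ to the pixel $a+x_0$.
4. Return the largest offer at each pixel of $X$.

**Lemma 6.** *Algorithm 1 computes (1). Its cost per pixel is at most the sum of $2^{O(\sqrt{\log 2|[K]|})}$ over the pieces.*

*Proof.* The route from $p=a+c+p_0$ to $x=a+x_0$ adds exactly $|p-x|^2$, and $p-x\in c+[3K]\subset W$. So every offer is a term of (1).

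Conversely, suppose that $x\in X$ and $p-x\in c+[K]$. Then $x=a+x_0$ for some $a\in A$ and $x_0\in[K]$, and $p-a-c\in[2K]$. So every term of (1) has a route.

Since $[K]\subset B_{2r}$ and $n\ge r$, (4) gives $|A|=O(N/|[K]|)$. The cost now follows from Lemma 5 and (4). ∎

**Lemma 7.** *If $\operatorname{conv}W$ is a union of $f$ $d$-dimensional lattice simplices, then $\operatorname{cost}(W)\le f\,2^{O(\sqrt{\log r})}$.*

*Proof.* Let $\Delta$ be one of the simplices, with barycentric coordinates $\lambda_0,\dots,\lambda_d$. At lattice points these are multiples of $1/(d!\operatorname{vol}\Delta)$, and $\operatorname{vol}\Delta=O(r^d)$. Group the lattice points of $\Delta$ by which coordinates vanish and by the values $\lfloor\log_{4/3}\lambda_i\rfloor$ of the others. There are $O(\log^{d+1}r)$ groups.

For a point $c$ in a group, put
$$K=\{u:\ |\lambda_i(c+u)-\lambda_i(c)|\le\lambda_i(c)/3\ \text{ for all }i\}.$$
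Then $c+K$ contains the group and $c+3K\subset\Delta$. So $(c,K)$ is a piece that covers the group, and Lemma 6 applies. ∎

### 4.3 Runtime Complexity Analysis

We use two known facts about the disc.

- The polygon $\operatorname{conv}B_r$ has $\Theta(r^{2/3})$ vertices (Balog and Bárány [15]).
- $|B_r|=\pi r^2+O(r^{2/3})$ (Sierpiński; see [16]).

**Theorem 8.** *Let $d=2$. If $W$ is a window of radius $r$ whose hull has $v$ vertices, then*
$$v/4\le\operatorname{cost}(W)\le v\,2^{O(\sqrt{\log r})}.$$
*Moreover, $\operatorname{cost}(B_r)=\Theta(r^{2/3})$.*

*Proof.* Lemmas 3 and 4 give the lower bound. Lemma 7, with $f=v-2$, gives the upper bound. By [15], $\operatorname{cost}(B_r)=\Omega(r^{2/3})$. It remains to remove the subpolynomial factor for the disc.

Call $r^2-|z|^2$ the *depth* of $z$. By Sierpiński's estimate, $B_r$ has $O(h)$ points of depth at most $h$ whenever $h\ge r^{2/3}$. Cover each point of depth at most $r^{2/3}$ by its own piece, with $K=\{0\}$.

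For each $h=2^jr^{2/3}\le r^2$ with $j\ge0$, split the points with depth in $(h,2h]$ into 100 classes, so that depths within a class differ by at most $h/100$. In each class choose a maximal set of centres with mutual distances greater than $\sqrt h/10$. For a centre $c$, put
$$K_c=\{u:\ |u|^2\le h/100,\ \ |\langle u,c\rangle|\le h/100\}.$$
Since $2\langle u,c\rangle=|c+u|^2-|c|^2-|u|^2$, the sets $c+K_c$ cover the class. Adding a vector of $3K_c$ to $c$ changes its depth by at most $15h/100$. So $(c,K_c)$ is a piece, and all its points have depth at most $3h$.

The centres lie within $2\sqrt h$ of the circle. By a packing argument there are $O(r/\sqrt h)$ of them, and each point lies in $O(1)$ of the sets $c+K_c$. Hence $\sum_c|[K_c]|=O(h)$. By Lemma 6 and Hölder's inequality, these pieces cost
$$O\Bigl(\sum_c|[K_c]|^{1/4}\Bigr)=O\bigl((r/\sqrt h)^{3/4}h^{1/4}\bigr)=O(r^{3/4}h^{-1/8})$$
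per pixel. The sum over $h$ is geometric, and is $O(r^{3/4-1/12})=O(r^{2/3})$. ∎

### 4.4 Arbitrary Dimensions

Put
$$\theta=\frac{d(d-1)}{d+1}=d-2+\frac2{d+1}.$$
A *flag* of a polytope is a chain of proper faces, one of each dimension $0,\dots,d-1$. We use the following strengthening of Andrews' theorem [17]: a $d$-dimensional lattice polytope $P$ has $O((\operatorname{vol}P)^{(d-1)/(d+1)})$ flags.

**Theorem 9.** *Fix $d\ge2$. Every window $W$ of radius $r$ satisfies $\operatorname{cost}(W)\le r^\theta\,2^{O(\sqrt{\log r})}$. For every large $r$ there are $\rho\in[r/2,r]$ and a window $W$ with $B_{\rho-o(1)}\subset W\subset B_\rho$ such that*
$$\operatorname{cost}(W)=\Omega(r^\theta/\log^6r).$$

*Proof.* Triangulate the facets of $\operatorname{conv}W$ recursively, and cone those that miss a chosen vertex from that vertex. By induction, the number of simplices is at most the number of flags, which is $O(r^\theta)$. Lemma 7 gives the upper bound. We prove the lower bound in three steps.

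**A shell of isolated points.** Let $\tau=\varepsilon r^{2/(d+1)}$, where $\varepsilon>0$ is a small constant. Call a lattice point $z$ with $r/2\le|z|\le r$ *good* if no lattice vector $u$ satisfies
$$0<|u|^2<2\tau\quad\text{and}\quad|\langle z,u\rangle|\le2\tau.$$
Each such $u$ defines a slab of width $4\tau/|u|\ge1$, which contains $O(r^{d-1}\tau/|u|)$ points of $B_r$. Summing over $u$ excludes
$$O(r^{d-1}\tau^{(d+1)/2})=O(\varepsilon^{(d+1)/2}r^d)$$
points. For small $\varepsilon$ there are therefore $\Omega(r^d)$ good points.

Divide their squared norms into intervals of length $\tau$. For some $\rho\in[r/2,r]$, and with $h(z)=\rho^2-|z|^2$, the set $G$ of good points with $0\le h(z)<\tau$ has size $\Omega(r^{d-2}\tau)=\Omega(r^\theta)$.

**The window.** For $S\subset G$, let $W$ consist of the lattice points in the convex hull of
$$S\cup\{z\in\mathbb Z^d:h(z)\ge2\tau\}.$$
Since $\tau=o(r)$, we have $B_{\rho-o(1)}\subset W\subset B_\rho$.

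We claim that every $y\in W$ with $h(y)<2\tau$ belongs to $S$. Suppose that $y\notin S$, and write $y=\sum\lambda_iz_i$ as a convex combination of the generating points. Then
$$h(y)=\sum_i\lambda_i\bigl(h(z_i)+|z_i-y|^2\bigr).$$
Some bracket is less than $2\tau$. For that index, $z_i\in S$ and $u=y-z_i$ satisfies $0<|u|^2<2\tau$. But
$$2\langle z_i,u\rangle=h(z_i)-h(y)-|u|^2\in(-4\tau,\tau),$$
so $z_i$ is not good. This proves the claim.

If two $S$-pairs are exchangeable, the values of $h$ at their cross displacements are nonnegative and sum to less than $2\tau$. By the claim, both displacements lie in $S$. So $S$ is $(s,s)$-thin unless $A-B\subset S$ for some sets $A,B\subset\mathbb Z^d$ of size $s+1$.

**The choice of $S$.** Keep each point of $G$ independently with probability $1/2$. Put $k=\lceil3d\log_2(4r+1)\rceil$ and $s=k^3$.

Suppose that such sets $A,B$ exist. Take any $k$ points $A'\subset A$. Greedily choose $k$ points $B'\subset B$ so that no difference of two distinct ones lies in $A'-A'$. This is possible because each choice excludes at most $k^2$ points. Then $A'-B'$ consists of $k^2$ distinct points of $S$.

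Translate both sets so that $0\in B'$. They then lie in $B_{2r}$. The probability that any such $A',B'$ exist is therefore at most
$$(4r+1)^{2dk}\,2^{-k^2}\le2^{-k^2/3}.$$
Also $|S|\ge|G|/3$ with probability $1-o(1)$. So some $S$ of this size is $(k^3,k^3)$-thin, and Lemma 3 completes the proof. ∎

Exact balls behave differently, because squared distances take only $O(r^2)$ values. We need a standard estimate for lattice points on circles.

**Lemma 10.** *Consider a sphere in $\mathbb R^d$ with centre in $\mathbb Z^d$ and radius at most $r$. It has at most $\sigma=r^{o(1)}$ lattice points in any affine plane.*

*Proof.* If the points are collinear, there are at most two. Otherwise their differences yield two orthogonal integer vectors $u,u'$ of length $r^{O(1)}$ that span the direction of the plane.

Let $b$ be the centre. Each point $a$ is determined by the integers $\xi=\langle a-b,u\rangle$ and $\eta=\langle a-b,u'\rangle$. These satisfy
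$$(|u'|^2\xi)^2+\Delta\eta^2=Q,\qquad\Delta=|u|^2|u'|^2,$$
where $Q\le r^{O(1)}$ is a positive integer independent of $a$.

Each solution generates an ideal of norm $Q$ in the ring of integers of $\mathbb Q(\sqrt{-\Delta})$. The number of such ideals is at most the number of divisors of $Q$, which is $r^{o(1)}$. Each ideal has at most six generators. ∎

**Theorem 11.** *For fixed $d\ge3$,*
$$\operatorname{cost}(B_r)\ge r^{\min(d-2,\,3)-o(1)}.$$
*Moreover, $\operatorname{cost}(B_r)=O(r^2)$ for $d=4$, and $\operatorname{cost}(B_r)=O(r^3)$ for every fixed $d\ge5$.*

*Proof.* **Lower bound.** Let $m\le r^2$ be the largest integer congruent to $1$ modulo $4$, and let $S=\{z\in\mathbb Z^d:|z|^2=m\}$. By the theorems of Gauss and Siegel, an integer $m\equiv1\pmod4$ has at least $m^{1/2-o(1)}$ representations as a sum of three squares [18]. Give the other $d-3$ coordinates even values whose squares sum to at most $m/2$. This shows that $|S|\ge r^{d-2-o(1)}$.

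The cross displacements of two exchangeable $S$-pairs have squared norms at most $m+3$, with sum at least $2m$. Each squared norm is therefore one of the seven integers in $[m-3,m+3]$.

Let $A$ and $B$ be the sites of the first family and the pixels of the second family in Definition 4. All squared distances between $A$ and $B$ take these seven values. Choose an affine basis of $B$, and classify the points of $A$ by their distances to its members. There are at most $7^{d+1}$ classes. Each class lies on a sphere centred in $B$, and its differences are orthogonal to those of $B$.

Suppose that $|A|>7^{d+1}\sigma$. By Lemma 10, some class has affine dimension at least three. So $B$ has affine dimension at most $d-3$.

Put $e=\max(d-5,0)$. Fixing $e$ suitable coordinates cuts the affine hull of $B$ into slices of dimension at most two. The set $B$ lies on at most seven spheres of radius at most $r$ about a point of $A$. Lemma 10 now gives $|B|\le7\sigma(2r+1)^e$.

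Thus $S$ is $(7^{d+1}\sigma,\ 7\sigma(2r+1)^e)$-thin. Lemma 3 gives the bound $r^{d-2-e-o(1)}$.

**Upper bounds.** Let $R=\lfloor r^2\rfloor$. For integers $0\le t\le R$, define
$$G_k(y,t)=\max\{I(y+z)+|z|^2:\ z\in\mathbb Z^k\times\{0\}^{d-k},\ |z|^2\le t\}.$$
We need this for the $O(N)$ lattice points $y$ in $X+\{0\}^k\times[-r,r]^{d-k}$.

For each $y$, all values $G_2(y,t)$ are obtained at cost $O(r^2)$, by increasing $t$ and using each planar displacement once. With $e_{k+1}$ the next coordinate vector, the recurrence
$$G_{k+1}(y,t)=\max_{j^2\le t}\ G_k(y+je_{k+1},\,t-j^2)+j^2$$
costs $O(r^3)$ for each $y$. Finally $D(x)=G_d(x,R)$.

When $d=4$ we use instead
$$D(x)=\max\{G_2(x+z,\,R-|z|^2)+|z|^2:\ z\in\{0\}^2\times\mathbb Z^2,\ |z|^2\le R\},$$
which costs $O(r^2)$ per pixel. ∎

## 5 Applications

In a part-based model, a repulsive spring with bounded displacement sends the message (1). Negating all values gives the same bounds for minimizing a negative quadratic energy.

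The planar bounds extend to the coefficients of [1], for any fixed $\alpha,\gamma>0$ and any $\beta,\delta$, with different constants. Lemmas 1–7 use only that the quadratic part comes from an inner product, once $L$ is taken larger than its maximum on $W$. Linear terms are absorbed into the inputs and outputs at cost $O(1)$ per pixel.

Theorem 8 also gives a rule for choosing the window. Round the vertices of a regular $v$-gon of circumradius $r-1$ to the lattice and take their hull. The resulting window approximates the disc to within $O(1+r/v^2)$ and costs at most $v\,r^{o(1)}$ per pixel. Conversely, a family of planar windows has schemes of linear total cost only if its number of vertices is bounded.

## 6 Conclusion

One-dimensional minimum and maximum transforms solve the unwindowed problem in linear time, but no fixed arrangement of them does so for a disc of growing radius. Within our schemes, the cost is determined up to a constant factor for the disc. It is determined up to a factor $r^{o(1)}$ for every planar window, for the worst window in each dimension, and for balls in dimension at least four.

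Two questions remain open. For the exact three-dimensional ball, Theorems 9 and 11 leave the exponent between $1$ and $3/2$, although a window within distance $o(1)$ of a ball attains $3/2$. We also do not know how much an algorithm outside Definition 2 can save.
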